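\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A square-root law for stochastic gradient sampling]{A Two-Minibatch Kinetic Integrator and a Square-Root Law for Strongly Log-Concave Sampling with Stochastic Gradients}
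\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider sampling an $m$-strongly log-concave density on $\R^n$ with an unbiased $L$-Lipschitz stochastic gradient. Its error has unknown covariance at most $\sigma^2I$ and a norm which is sub-Gaussian at scale $\Gamma$. We introduce a kinetic integrator which draws two minibatches, evaluates each at two points, and selects one with a coin that depends on the velocity. It uses no Metropolis test, full gradient or covariance estimate, and its bias decays faster than any power of the stepsize. From a cold start it needs $(\sigma^2+L)/m+\sqrt{(\Gamma^2+Ln)/m}$ evaluations, up to logarithmic factors. Conversely, if $\sigma^2\ge m$ and $2\sigma\le\Gamma\le2\sigma\sqrt n$, every algorithm needs $\Omega(\sigma^2/m+\Gamma/\sqrt m)$ minibatches, even for Gaussian targets. For $\Gamma=2\sigma\sqrt n$ and $L\le\sigma^2$ the complexity is therefore $\sigma^2/m+\sigma\sqrt{n/m}$ up to logarithmic factors. Earlier high-accuracy bounds are at least linear in $n$ for such noise.
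\end{abstract}

\maketitle

\section{Introduction}

Many densities $\pi\propto e^{-U}$ in statistics and machine learning have a potential which is an average over data, so that $\nabla U$ is only available through random estimates. The usual approach \cite{WT,CFG} is to insert such an estimate into a discretization of a diffusion, for example the kinetic Langevin equation
\begin{equation*}
dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t .
\end{equation*}
Leimkuhler, Paulin and Whalley \cite{LPW} proved that eight integrators of this kind remain contractive at large friction and small stepsize. Their limit is not $\pi$, because the gradient noise heats the system. The resulting bias is of first order in the stepsize \cite{PW}, and in the experiments of \cite{LPW} it is largest at the small friction which mixes best. This raises the question of how much of the cost of gradient noise is due to the integrators and how much is unavoidable.

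The noise has two natural sizes: its largest standard deviation $\sigma$ in a single direction, and its Euclidean norm $\Gamma$. If it is spread over all $n$ directions, then $\Gamma\asymp\sigma\sqrt n$. Gopi, Lee and Liu \cite{GLL}, for averages of convex Lipschitz functions, and Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR}, for light-tailed stochastic gradients, achieved a cost which is polylogarithmic in the accuracy. Their bounds grow with the squared norm of the noise, and so are at least linear in $n$ in this case. Lower bounds under a bound on the total variance appear in \cite{CBL,CCDR}, and the case of fixed dimension is treated in \cite{OW}. With exact gradients, $n^{o(1)}$ queries suffice for well-conditioned targets at constant accuracy \cite{OAI}.

In this article we show that, for $m$-strongly convex potentials, the cost of the noise is
\begin{equation}\label{eq:law}
\frac{\sigma^2}{m}+\frac{\Gamma}{\sqrt m}
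\end{equation}
up to logarithmic factors. The total variance enters only through its square root. The upper bound (Theorem~\ref{thm:main} and Corollary~\ref{cor:cost}) assumes that the norm of the noise is sub-Gaussian, that the estimator is $L$-Lipschitz, and that a minibatch can be evaluated at two points. It contains the further term $L/m+\sqrt{Ln/m}$, which is dominated by \eqref{eq:law} when $L\le\sigma^2$ and $Ln\le\Gamma^2$. The lower bound (Theorem~\ref{thm:lower}) assumes $\sigma^2\ge m$ and $2\sigma\le\Gamma\le2\sigma\sqrt n$, and allows unlimited computation with each minibatch. In particular, if $m$, $L$ and $\sigma$ are fixed with $L\le\sigma^2$ and $\Gamma=2\sigma\sqrt n$, the optimal exponent of the dimension is $1/2$. Table~\ref{tab} summarizes the comparison.

\begin{table}[H]
\centering
\begin{tabular}{|l|c|}
\hline
Method & number of minibatches\\
\hline
Fixed linear integrators (Proposition~\ref{prop:linear}) & $\Omega\big(\sigma^2\sqrt n/(m\varepsilon)\big)$\\
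Earlier high-accuracy bounds \cite{GLL,CCDR} & at least linear in $n$\\
Two-minibatch integrator (Corollary~\ref{cor:cost}) & $\widetilde{\mathcal O}\big(\sigma^2/m+\sigma\sqrt{n/m}\big)$\\
Every algorithm (Theorem~\ref{thm:lower}) & $\Omega\big(\sigma^2/m+\sigma\sqrt{n/m}\big)$\\
\hline
\end{tabular}
\medskip
\caption{Cost of total variation accuracy $\varepsilon<1/100$ when $n\ge2$, $\Gamma=2\sigma\sqrt n$ and $L\le\sigma^2$. The notation $\widetilde{\mathcal O}$ hides logarithmic factors. The method of \cite{CCDR} needs only one evaluation of each minibatch.}
\label{tab}
\end{table}

Several ingredients have precedents. Our update has the form of the randomized Verlet step of \cite{BRM,LPW}, and velocities are refreshed as in randomized Hamiltonian Monte Carlo \cite{BRS}. Friction has been used to offset gradient noise in \cite{CFG,Ding,MW}, where it is adapted or built from a covariance estimate. Piecewise deterministic samplers \cite{BFR,BVD} remain exact under subsampling by using event rates that depend on the inner product of the velocity with the estimated gradient. A skewed choice between two exchangeable candidates underlies the Barker proposal \cite{LZ}. The Wasserstein correction to the entropy in our proof is due to Lu \cite{Lu}, and was adapted to exact Hamiltonian flows by Monmarch\'e and Wang \cite{MoW} and by Mitra, Srinivasan, Wang and Wibisono \cite{MSWW}. From the last of these we also take the idea of integrating twice in time.

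\section{Assumptions and definitions}

\subsection{Assumptions on the potential}

\begin{assumption}\label{ass:U}
$U\in C^1(\R^n)$, and $U(x)-\frac m2|x|^2$ is convex for some $m>0$.
\end{assumption}

\subsection{Stochastic gradients}

\begin{definition}[\cite{LPW}]
A \emph{stochastic gradient} for $U$ consists of a probability measure $\rho$ on a Polish space $\Omega$ and a measurable map $\G:\R^n\times\Omega\to\R^n$ with $\E\,\G(x,W)=\nabla U(x)$ for all $x$, where $W\sim\rho$. We call $W$ a \emph{minibatch} and write $\xi(x,w)=\G(x,w)-\nabla U(x)$.
\end{definition}

\begin{assumption}\label{ass:G}
The map $\G(\cdot,w)$ is $L$-Lipschitz for every $w$, and for every $x$
\[
\E\big[\xi(x,W)\xi(x,W)^T\big]\preceq\sigma^2I_n,\qquad \E\exp\big(|\xi(x,W)|^2/\Gamma^2\big)\le2 .
\]
\end{assumption}

It follows that $\nabla U$ is $L$-Lipschitz and $L\ge m$. The field $\G(\cdot,w)$ need not be monotone or a gradient, and the law of the noise may depend on $x$. The Lipschitz condition is an almost sure version of the mean square bound on the Jacobian used in \cite{LPW}. Some tail condition is necessary for high accuracy \cite{CCDR}.

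Gaussian noise with covariance at most $\sigma^2I_n$ and rank at most $r$ satisfies both noise conditions with $\Gamma=2\sigma\sqrt r$. Subsampling is also covered. For logistic regression with prior precision $m$, a design matrix $A$ with $N_D$ rows of norm at most $R_D$, and minibatches of size one, we can take $L=m+N_DR_D^2/4$, $\sigma^2=N_D\|A\|^2$ and $\Gamma=3N_DR_D$. For a well spread design, $\Gamma^2/\sigma^2$ is of order $n$.

\subsection{Relative entropy and Wasserstein distance}
We write $\nu(F)=\int F\,d\nu$ and
\[
H(\mu)=\KL(\mu|\pi),\qquad D(\mu)=\tfrac12\mathcal W_2^2(\mu,\pi).
\]
We use the convexity of relative entropy, its chain rule, and the entropy inequality
\begin{equation}\label{eq:DV}
\nu(F)\le\KL(\nu|\nu')+\log\nu'(e^F).
\end{equation}
Moreover, $\KL(\nu|\nu')$ is the smallest constant for which \eqref{eq:DV} holds for all bounded $F$. Talagrand's inequality \cite{OV} states that $mD\le H$ under Assumption~\ref{ass:U}. We also need the theorems of Brenier, Alexandrov and McCann, together with Kantorovich duality.

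\begin{proposition}[{\cite[Chapters 1, 2 and 4]{Vil}}]\label{prop:OT}
Let $\bar\mu$ have a finite second moment and an almost everywhere positive density. There is a convex $\Phi:\R^n\to\R$ such that $\nabla\Phi$ pushes $\bar\mu$ forward to $\pi$. At almost every $x$, $\Phi$ has a second order Taylor expansion with Hessian $S(x)\succ0$, and
\begin{equation}\label{eq:MA}
U(\nabla\Phi(x))-U(x)-\log\det S(x)=-\log\frac{d\bar\mu}{d\pi}(x).
\end{equation}
The function $f=\frac12|\cdot|^2-\Phi$ is $\bar\mu$-integrable, and $D(\bar\mu)-D(\mu)\le\bar\mu(f)-\mu(f)$ for every $\mu$ with a finite second moment.
\end{proposition}

\section{Proof Strategy}

This section is informal. Let $z_t$ be a volume preserving flow, and let $\varrho$ be a density with $\frac{d}{dt}\log\varrho(z_t)=\psi(z_t)$. Integration by parts gives
\begin{equation}\label{eq:idea}
\int_0^\infty\frac1he^{-t/h}\,\big(1+h\psi(z_{-t})\big)\varrho(z_{-t})\,dt=\varrho(z_0).
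\end{equation}
So if we reweight $\varrho$ by $1+h\psi$ and then follow the flow for an exponential time of mean $h$, we recover $\varrho$ exactly.

We apply this to motion under a frozen stochastic force, with the minibatch included in the state. Then $\psi$ has mean zero over the minibatch, so the reweighting only changes how the minibatch is drawn. Although $\psi$ involves the unknown $\nabla U$, the difference of its values for two minibatches does not. A biased choice between two independent minibatches therefore produces the weight $1+h\psi$.

The weight must be truncated to give a probability. In equilibrium the gradient noise contributes about $\Gamma$ to $\psi$, so this contribution is rarely truncated once $h\Gamma\ll1$. This is the origin of the second term in \eqref{eq:law}. The proof has two main parts. We first show that truncation produces little entropy even far from equilibrium (Proposition~\ref{prop:step}). We then show that $2H+mD$ contracts between velocity refreshments. The difficulty there is that the position depends on the current minibatch, while only the directional variance of the noise is small. We remove this dependence using the monotonicity of $\nabla\Phi$ (Lemma~\ref{lem:dec}).

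\section{The Numerical Integrator}\label{sec:scheme}

Fix a mean stepsize $h<1/\sqrt m$ and a difference parameter $h_*>0$. Let $\clip(u)=\min\{\max\{u,-\frac12\},\frac12\}$.

\subsection{One step}
At the state $(x,v)$, draw independent $W_1,W_2\sim\rho$ and $\zeta_1,\zeta_2\sim\Nor(0,I_n)$. For $i=1,2$ compute
\begin{gather*}
g_i=\G(x,W_i)+\sqrt L\,\zeta_i,\qquad b_i=\frac{\G(x+h_*v,W_i)-\G(x,W_i)}{h_*},\\
s_i=\ip{g_i}{v}+L^{-1/2}\ip{\zeta_i}{b_i}.
\end{gather*}
Set $g=g_1$ with probability $\frac12+\frac12\clip\big(h(s_1-s_2)\big)$, and $g=g_2$ otherwise. Draw an independent exponential time $t$ with mean $h$ and update
\begin{equation}\label{eq:update}
x\to x+tv-\frac{t^2}{2}g,\qquad v\to v-tg .
\end{equation}
A step uses four evaluations of $\G$ and $\mathcal O(n)$ further operations, which we take to be exact. The first term of $s_i$ favours the force which opposes the motion, and this offsets the heating. The second term accounts for the change of the force during the step.

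\subsection{One cycle}
Given $x$, draw $v\sim\Nor(0,I_n)$ and perform steps. After each step, stop with probability $\sqrt m\,h$, independently of everything else. We denote by $P_h$ the Markov kernel from the initial to the final position.

\section{Convergence Rates}

Set
\[
a=\frac{\sigma^2+L}{m}+\sqrt{\frac{\Gamma^2+Ln}{m}} .
\]

\begin{theorem}\label{thm:main}
There are universal constants $C_1,C_2\ge1$ with the following property. Let Assumptions~\ref{ass:U} and~\ref{ass:G} hold, let $\ell\ge2$, and take
\[
h=\frac1{C_1\sqrt m\,a\,\ell^3},\qquad h_*=mh^3e^{-\ell}.
\]
Then for every $\mu$ with $H(\mu)<\infty$ and every $k\ge0$,
\[
\KL(\mu P_h^k|\pi)\le\frac32\Big(\frac45\Big)^k\KL(\mu|\pi)+C_2\,a\,e^{-\ell/2}.
\]
\end{theorem}

The bound is on the distance to $\pi$ itself, and the bias term is of order $\exp(-c\,h^{-1/3})$ as $h\to0$ for a fixed problem. A cycle has mean duration $1/\sqrt m$ and consists of $C_1a\ell^3$ steps on average.

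\begin{corollary}\label{cor:cost}
Let Assumptions~\ref{ass:U} and~\ref{ass:G} hold and let $0<\varepsilon\le\frac12$. Suppose we are given $x_0\in\R^n$ and a number $H_0\ge1+U(x_0)-\min U+\frac n2\log(L/m)$. Started from $\Nor(x_0,L^{-1}I_n)$, the integrator reaches relative entropy at most $\varepsilon^2$, and hence total variation error at most $\varepsilon$, with an expected number of evaluations of $\G$ of order at most
\[
a\,\log^3(a/\varepsilon)\,\log(H_0/\varepsilon).
\]
\end{corollary}

\begin{proof}
For this initial law $\mu$ we have $\mu(U)\le U(x_0)+n/2$. Also $\int e^{-U}\le e^{-\min U}(2\pi/m)^{n/2}$. With the entropy of a Gaussian, these give $H(\mu)\le H_0$. Take $\ell=2\log(2C_2a/\varepsilon^2)$ and $k=\lceil5\log(3H_0/\varepsilon^2)\rceil$, and apply Pinsker's inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Multiplying positions and times by $\sqrt m$ preserves the form of the scheme, so we assume $m=1$. Then $1\le L\le a$ and $n\le Ln\le a^2$. The letters $C$ and $C_0$ denote universal constants which do not depend on $C_1$, and $C_1$ is taken sufficiently large. In particular $Lh\le ah\le1/C_1$. We put $\lambda=1/(16h)$.

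\subsection{The extended state space}
Write $y=(w,\zeta)$, $z=(x,v,y)$ and
\[
\hat\rho=\rho\otimes\Nor(0,I_n),\qquad\bar\pi=\pi\otimes\Nor(0,I_n),\qquad\Pi=\bar\pi\otimes\hat\rho .
\]
With respect to $dz=dx\,dv\,\rho(dw)\,d\zeta$, the measure $\Pi$ has density $\varrho\propto\exp(-U(x)-\frac12|v|^2-\frac12|\zeta|^2)$. Define $g(z)$ and $b(z)$ as in Section~\ref{sec:scheme}, and let
\[
\eta=g-\nabla U(x),\qquad\psi_1=\ip{\eta}{v},\qquad\psi_2=L^{-1/2}\ip{\zeta}{b},\qquad\psi=\psi_1+\psi_2 .
\]
For fixed $(x,v)$ and $y\sim\hat\rho$, both $\eta$ and $\psi$ have mean zero, and
\begin{equation}\label{eq:eta}
\E\,\eta\eta^T\preceq aI_n,\qquad(\E|\eta|^p)^{1/p}\le Ca\sqrt p\quad(p\ge1),\qquad|b|\le L|v| .
\end{equation}
Since $s_1-s_2=\psi(x,v,y_1)-\psi(x,v,y_2)$, the selected pair $y$ has density
\[
\omega(z)=1+\int\clip\big(h\psi(x,v,y)-h\psi(x,v,y')\big)\,\hat\rho(dy')\in[\tfrac12,\tfrac32]
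\]
with respect to $\hat\rho$. The truncation error $\mathsf e=(\omega-1)/h-\psi$ satisfies
\begin{equation}\label{eq:e}
|\mathsf e(z)|\le(|\psi(z)|-4\lambda)_++\int(|\psi(x,v,y')|-4\lambda)_+\,\hat\rho(dy').
\end{equation}

We extend \eqref{eq:update} to a flow $z\mapsto z_t$ by keeping $w$ and $g$ fixed, so that
\[
\zeta_t=L^{-1/2}\big(g-\G(x_t,w)\big).
\]
In the coordinates $(x,v,g)$ this flow is linear with determinant one. For fixed $(x,w)$ the map $\zeta\mapsto g$ has a constant Jacobian. Hence the flow preserves $dz$. For almost every $u$,
\[
\frac d{du}\log\varrho(z_u)=\psi_1(z_u)+L^{-1/2}\ip{\zeta_u}{G'(u)},\qquad\text{where }G(u)=\G(x_u,w).
\]
The error due to the difference quotient $b$ is therefore
\begin{equation}\label{eq:J}
J=\int_0^t\psi(z_u)\,du-\log\frac{\varrho(z_t)}{\varrho(z)}=L^{-1/2}\int_0^t\ip{\zeta_u}{b(z_u)-G'(u)}\,du .
\end{equation}

For a law $\beta$ of $(x,v)$ put
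\[
K(\beta)=\KL(\beta|\bar\pi),\qquad\Err(\beta)=\frac{K(\beta)}{C_1}+\frac{e^{-\ell}}h .
\]
For a law $\nu$ of $z$ with marginal $\beta$, put $I(\nu)=\KL(\nu|\beta\otimes\hat\rho)$. The chain rule reads $\KL(\nu|\Pi)=K(\beta)+I(\nu)$.

By \emph{a step from $\beta$} we mean the following: $(x,v)\sim\beta$, the pair $y$ has conditional law $\omega\hat\rho$, and $t$ is an independent exponential time with mean $h$. Its \emph{outcome} is the law $\nu$ of $z_t$. Since $t$ is exponential,
\begin{equation}\label{eq:occ}
\E\int_0^tF(z_u)\,du=h\,\nu(F)\qquad\text{for }F\ge0 .
\end{equation}

\subsection{Tail estimates}
Let $\mathsf E=U(x)-\min U+\frac12|v|^2$ and $\mathsf E_+=(\mathsf E-4n-2\ell)_+$.

\begin{lemma}\label{lem:tails}
Let $\nu$ be any law of $z$ whose marginal $\beta$ has $K(\beta)<\infty$. Then
\begin{enumerate}
\item[(a)] $\beta(\mathsf E)\le2K(\beta)+3n$ and $\beta(\mathsf E_+)\le2K(\beta)+2e^{-\ell}$;
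\item[(b)] $(\beta\otimes\hat\rho)\big((|\psi_1|-\lambda)_+\big)\le C\Err(\beta)$;
\item[(c)] $\nu\big((|\psi_2|-\lambda)_+\big)\le I(\nu)/(2h)+C\Err(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\mathsf E$ is convex on $\R^{2n}$ with minimum zero. Dilating by a factor of two about its minimizer gives $\int e^{-\mathsf E/2}\le4^n\int e^{-\mathsf E}$. Hence $\bar\pi(e^{\mathsf E/2})\le4^n$ and $\bar\pi(e^{\mathsf E_+/2})\le1+e^{-\ell}$. Now apply \eqref{eq:DV}.

(b) Let $F(x,v)$ be the $L^2(\hat\rho)$ norm of $(|\ip{\eta}{v}|-\lambda/2)_+$. Since $(u-\lambda)_+\le(u-\lambda/2)_+^2/(2\lambda)$, the left side of (b) is at most $\beta(F^2)/(2\lambda)$. By \eqref{eq:eta}, $F$ is $\sqrt a$-Lipschitz in $v$. Talagrand's inequality for the Gaussian, applied conditionally on $x$, couples $v$ with a standard Gaussian $\tilde v$, independent of $x$, such that $\E|v-\tilde v|^2\le2K(\beta)$. Thus
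\[
\beta(F^2)\le4aK(\beta)+2\E F(x,\tilde v)^2 .
\]
By \eqref{eq:eta} again, $\ip{\eta}{\tilde v}$ has $L^\ell$ norm at most $Ca\ell$. Therefore
\[
\E F(x,\tilde v)^2\le(\lambda/2)^{2-\ell}(Ca\ell)^\ell\le\lambda^2e^{-\ell}.
\]
The claim follows because $a/\lambda\le16/C_1$.

(c) Put $B=\lambda/(2\ell)$. Then $2a\le B\le1/(2h)$ and $L/B\le C/C_1$. Under $\hat\rho$, and given $w$, the variable $\psi_2$ is a centred Gaussian with variance at most $L|v|^2\le2L\mathsf E$. Hence
\[
\log\int e^{(|\psi_2|-\lambda)_+/B}d\hat\rho\le\log\big(1+2e^{L\mathsf E/B^2-2\ell}\big)\le2e^{-\ell}+\frac L{B^2}\mathsf E_+ .
\]
Here we used $\log(1+2e^u)\le2e^{-\ell}+(u+\ell)_+$ and $L(4n+2\ell)\le4a^2\ell\le B^2\ell$. Apply \eqref{eq:DV} conditionally on $(x,v)$, multiply by $B$, and use (a).
\end{proof}

\begin{lemma}\label{lem:path}
Consider a step from $\beta$, where $K(\beta)<\infty$. Put
\[
\tau=1+t/h,\qquad\Theta^2=|\eta(z)|^2+L\,\mathsf E(x,v),\qquad R=C_0h\tau^4\Theta^2 .
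\]
For a suitable $C_0$,
\begin{equation}\label{eq:R}
|\psi_1(z_t)-\psi_1(z)|\le R,\qquad2|\nabla U(x_t)-\nabla U(x)|^2+t^2|\eta(z)|^2\le R .
\end{equation}
Moreover, $\E(R-\lambda)_+\le C\Err(\beta)$ and $\E|J|\le Ch\Err(\beta)$.
\end{lemma}

\begin{proof}
Since $|\nabla U|^2\le2L\mathsf E$, we have $|g|\le C\Theta$. Let $V=\sup_{0\le u\le t+h}|v_u|$. As $\sqrt Lh\le1$,
\[
\sqrt L\,V\le C\tau\Theta,\qquad|\nabla U(x_t)-\nabla U(x)|\le LtV\le C\sqrt Lh\tau^2\Theta .
\]
These bounds imply \eqref{eq:R}, because $Lh\le1$ and
\[
\psi_1(z_t)-\psi_1(z)=-t\ip{\eta(z)}{g}-\ip{\nabla U(x_t)-\nabla U(x)}{v_t}.
\]

Next, $R\le R_1+R_2$, where $R_1=C_0h\tau^4(|\eta(z)|^2+4a^2\ell)$ and $R_2=C_0hL\tau^4\mathsf E_+$. By \eqref{eq:eta}, the bound $\omega\le\frac32$ and the independence of $t$, the $L^\ell$ norm of $R_1$ is at most $Cha^2\ell^5\le\lambda/e$. So $\E(R_1-\lambda)_+\le\lambda^{1-\ell}\E R_1^\ell\le\lambda e^{-\ell}$. Lemma~\ref{lem:tails}(a) gives $\E R_2\le C\Err(\beta)$.

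Finally, let $A(u)=h_*^{-1}\int_0^{h_*}(G(u+u')-G(u))\,du'$. Since $x_{u+h_*}=x_u+h_*v_u-\frac12h_*^2g$, we have almost everywhere on $[0,t]$
\[
|b(z_u)-G'(u)-A'(u)|\le\tfrac12Lh_*|g|,\qquad|A(u)|\le Lh_*V,\qquad|\zeta_u'|\le\sqrt L\,V .
\]
Also $|\zeta_u|\le\bar\zeta:=|\zeta|+t\sqrt L\,V$. Integrating the term containing $A'$ by parts in \eqref{eq:J} gives
\[
|J|\le h_*\big(3\bar\zeta\sqrt L\,V+t\sqrt L\,\bar\zeta\,|g|\big)\le Ch_*\tau^3(\Theta^2+|\zeta|^2).
\]
By \eqref{eq:eta} and Lemma~\ref{lem:tails}(a), $\E|J|\le Ch_*a^2(1+K(\beta))$. This is at most $Ch\Err(\beta)$, since $h_*=h^3e^{-\ell}$.
\end{proof}

\subsection{Entropy production in one step}

\begin{proposition}\label{prop:step}
Let $K(\beta)<\infty$, let $\nu$ be the outcome of a step from $\beta$, and let $\beta'$ be the $(x,v)$-marginal of $\nu$. Then $\KL(\nu|\Pi)<\infty$ and
\[
K(\beta')+\tfrac12I(\nu)\le K(\beta)+Ch\big(\Err(\beta)+\Err(\beta')\big).
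\]
\end{proposition}

\begin{proof}
Define
\[
\Xi=\int_0^t\mathsf e(z_u)\,du+J=\frac1h\int_0^t\omega(z_u)\,du-\frac th-\log\frac{\varrho(z_t)}{\varrho(z)} .
\]
Let $\E_{\bar\pi}$ refer to a step from $\bar\pi$. For $F\ge0$, the change of variables $z\mapsto z_t$ gives the following counterpart of \eqref{eq:idea}:
\[
\E_{\bar\pi}\big[F(z_t)e^{-\Xi}\big]=\int F(z)\varrho(z)\int_0^\infty\frac{\omega(z_{-t})}h\exp\Big(-\frac1h\int_{-t}^0\omega(z_u)\,du\Big)dt\,dz=\Pi(F).
\]
The inner integral equals one because $\omega\ge\frac12$.

The laws of $(z,t)$ in a step from $\beta$ and in a step from $\bar\pi$ have relative entropy $K(\beta)$. The variable $\Xi$ is integrable in a step from $\beta$, by \eqref{eq:e}, \eqref{eq:occ} and Lemma~\ref{lem:path}, because $v$, $\eta$ and $\zeta$ have finite second moments under $\nu$. For bounded $F$, \eqref{eq:DV} therefore yields $\nu(F)-\E\,\Xi\le K(\beta)+\log\Pi(e^F)$. Taking the supremum over $F$,
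\begin{equation}\label{eq:bal}
K(\beta')+I(\nu)\le K(\beta)+h\,\nu(|\mathsf e|)+\E|J|<\infty .
\end{equation}

By \eqref{eq:e}, $\nu(|\mathsf e|)$ is at most the sum of the four integrals of $(|\psi_1|-2\lambda)_+$ and $(|\psi_2|-2\lambda)_+$ against $\nu$ and $\beta'\otimes\hat\rho$. Lemma~\ref{lem:tails}(b) and (c) bound three of them by a total of $I(\nu)/(2h)+C\Err(\beta')$. For the fourth we return to the beginning of the step using \eqref{eq:R}:
\[
\nu\big((|\psi_1|-2\lambda)_+\big)\le\tfrac32(\beta\otimes\hat\rho)\big((|\psi_1|-\lambda)_+\big)+\E(R-\lambda)_+\le C\Err(\beta).
\]
Substituting these bounds and that on $\E|J|$ into \eqref{eq:bal} completes the proof.
\end{proof}

\subsection{Decoupling the force from the position}

\begin{lemma}\label{lem:dec}
Let $\beta$ and $\nu$ be as in Proposition~\ref{prop:step}. Let $\Phi:\R^n\to\R$ be convex, and suppose that $\delta(x)=\nabla\Phi(x)-x$ belongs to $L^2(\nu)$. Then
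\[
\nu\big(\ip{\eta}{\delta}\big)\le\frac{I(\nu)}h+\frac12\nu(|\delta|^2)+C\Err(\beta).
\]
\end{lemma}

\begin{proof}
Given $(x,v,t)$, make the selection twice, independently. Denote the two forces by $g,g'$, their initial errors by $\eta_0,\eta_0'$, and the variables of Lemma~\ref{lem:path} by $R,R'$. The endpoints are
\[
X=x+tv-\tfrac{t^2}2g,\qquad X'=x+tv-\tfrac{t^2}2g' .
\]
They have densities, so $\Phi$ is almost surely differentiable at both. Put $Y=\ip{g-\nabla U(X)}{\delta(X)}$ and define $Y'$ in the same way. Each has mean $\nu(\ip{\eta}{\delta})$.

Monotonicity of $\nabla\Phi$ gives $\ip{g-g'}{\delta(X)-\delta(X')}\le\frac{t^2}2|\eta_0-\eta_0'|^2$. After rearranging,
\[
Y+Y'\le\ip{g'-\nabla U(X)}{\delta(X)}+\ip{g-\nabla U(X')}{\delta(X')}+t^2|\eta_0|^2+t^2|\eta_0'|^2 .
\]
By Young's inequality and \eqref{eq:R}, we obtain $Y+Y'\le Z+Z'$, where
\[
Z=\ip{\eta_0'}{\delta(X)}+R+\tfrac18|\delta(X)|^2
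\]
and $Z'$ is obtained by exchanging the two copies.

Let $\chi(u)=\min\{\max\{u,-4\lambda\},8\lambda\}$. We claim that
\begin{equation}\label{eq:chi}
Y+Y'\le\chi(Y)+\chi(Y')+(Z-2\lambda)_++(Z'-2\lambda)_+ .
\end{equation}
If $Y,Y'\le8\lambda$, this holds because $Y\le\chi(Y)$ and $Y'\le\chi(Y')$. Otherwise $\chi(Y)+\chi(Y')\ge4\lambda$, and the right side is at least $Z+Z'$.

Given $(x,v,t)$, the error $\eta_0'$ is independent of $X$. Using $(u-\lambda)_+\le u^2/(4\lambda)$, the bound $\omega\le\frac32$, \eqref{eq:eta} and Lemma~\ref{lem:path}, we find
\[
\E(Z-2\lambda)_+\le\Big(\frac{3a}{8\lambda}+\frac18\Big)\nu(|\delta|^2)+C\Err(\beta).
\]
For the bounded part, note that $|h\chi|\le\frac12$, $\chi(u)^2\le u^2$ and $\chi(u)\le u+hu^2$. Hence $e^{h\chi(u)}\le1+hu+2h^2u^2$. At each fixed position, $\ip{\eta}{\delta}$ has mean zero and variance at most $a|\delta|^2$ under $\hat\rho$. The conditional form of \eqref{eq:DV} therefore gives
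\[
\E\chi(Y)\le\frac{I(\nu)}h+2ah\,\nu(|\delta|^2).
\]
Take expectations in \eqref{eq:chi}. The total coefficient of $\nu(|\delta|^2)$ is $8ah+\frac18\le\frac12$.
\end{proof}

\subsection{Contraction over a cycle}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta_0=\mu\otimes\Nor(0,I_n)$. For $j\ge1$, let $\nu_j$ be the outcome of a step from $\beta_{j-1}$, and let $\beta_j$ be its marginal. A cycle has $j$ steps with probability $p_j=h(1-h)^{j-1}$, so its final state has law $\bar\nu=\sum_jp_j\nu_j$. Denote the $(x,v)$-marginal of $\bar\nu$ by $\bar\beta$ and its $x$-marginal by $\bar\mu=\mu P_h$. Put
\[
\bar K=\sum_jp_jK(\beta_j),\qquad\bar I=\sum_jp_jI(\nu_j),\qquad I_v=K(\bar\beta)-H(\bar\mu).
\]
Thus $I_v$ is the conditional relative entropy of the final velocity given the final position.

\emph{Step 1: entropy.} For large $C_1$, Proposition~\ref{prop:step} gives $K(\beta_j)\le(1+h/2)K(\beta_{j-1})+C$, so $\bar K<\infty$. We have
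\[
\sum_jp_jK(\beta_{j-1})=hH(\mu)+(1-h)\bar K .
\]
Averaging Proposition~\ref{prop:step} with the weights $p_j$ and dividing by $h$ gives
\[
\bar K+\frac{\bar I}{2h}\le H(\mu)+\frac C{C_1}\bar K+C\Err(\beta_0).
\]
It follows that $\bar K\le2H(\mu)+Ce^{-\ell}/h$, and hence $\sum_jp_j\Err(\beta_{j-1})\le C\Err(\beta_0)$. By convexity $K(\bar\beta)\le\bar K$, and so
\begin{equation}\label{eq:ent}
H(\bar\mu)+I_v+\frac{\bar I}{2h}\le H(\mu)+C\Err(\beta_0).
\end{equation}
Also $\KL(\bar\nu|\Pi)\le\bar K+\bar I<\infty$. The norms of $x$, $v$ and $g$ are sub-Gaussian under $\Pi$, so by \eqref{eq:DV} they belong to $L^2(\bar\nu)$.

\emph{Step 2: transport.} The initial velocity is Gaussian and $\omega\ge\frac12$. The position after one step therefore has an almost everywhere positive density, and so does $\bar\mu$. Take $\Phi$, $S$ and $f$ from Proposition~\ref{prop:OT}, and put
\[
\delta(x)=\nabla\Phi(x)-x,\qquad Q(z)=\ip{v}{(I_n-S(x))v}+\ip{g}{\delta(x)} .
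\]
Then $\delta\in L^2(\bar\mu)$, and $Q_+\le|v|^2+|g||\delta|$ is $\bar\nu$-integrable.

Let $(Z_u)_{0\le u\le T}$ be the path obtained by joining the flow segments of the cycle, with position $X_u$ and velocity $V_u$. Its duration $T$ is independent of $(X_0,V_0)$. At any time during the cycle, the remaining duration has conditional mean one given the past. With \eqref{eq:occ}, this shows that for $F\ge0$
\begin{equation}\label{eq:occ2}
\E\int_0^T(T-u)F(Z_u)\,du=\E\int_0^TF(Z_u)\,du=\sum_j(1-h)^{j-1}h\,\nu_j(F)=\bar\nu(F).
\end{equation}

The path $X$ is $C^1$ and piecewise quadratic, and $\Phi$ is convex and locally Lipschitz. Hence $u\mapsto f(X_u)$ is semiconcave on $[0,T]$, and the singular part of its second derivative is nonpositive. By \eqref{eq:occ2}, almost surely $\Phi$ has a second order expansion at $X_u$ for almost every $u$. The absolutely continuous part of the second derivative is therefore $Q(Z_u)$. Since $\mu$ has a density, $f$ is almost surely differentiable at $X_0$, and
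\[
f(X_T)\le f(X_0)+T\ip{\nabla f(X_0)}{V_0}+\int_0^T(T-u)Q(Z_u)\,du .
\]
The middle term has conditional mean zero given $X_0$. The positive part of $f(X_0)$ is integrable, because $\Phi$ has an affine minorant. Taking expectations, first conditionally on $X_0$, and using Proposition~\ref{prop:OT}, we obtain
\begin{equation}\label{eq:tr}
D(\bar\mu)-D(\mu)\le\bar\mu(f)-\mu(f)\le\bar\nu(Q).
\end{equation}

\emph{Step 3: the bound on $\bar\nu(Q)$.} The standard Gaussian expectation of $\exp(\frac12\ip{v}{(I_n-S)v})$ is $(\det S)^{-1/2}$. So \eqref{eq:DV}, conditionally on $x$, gives
\[
\bar\nu\big(\ip{v}{(I_n-S)v}\big)\le2I_v-\bar\mu(\log\det S).
\]
Here $\log\det S$ is integrable by \eqref{eq:MA}. Next write $g=\nabla U+\eta$. Average Lemma~\ref{lem:dec} over $j$, and use the strong convexity inequality $\ip{\nabla U}{\delta}+\frac12|\delta|^2\le U\circ\nabla\Phi-U$. This gives
\[
\bar\nu\big(\ip{g}{\delta}\big)\le\bar\mu(U\circ\nabla\Phi-U)+\bar I/h+C\Err(\beta_0).
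\]
Adding the last two displays and using \eqref{eq:MA} and \eqref{eq:ent},
\[
\bar\nu(Q)\le2I_v+\bar I/h-H(\bar\mu)+C\Err(\beta_0)\le2H(\mu)-3H(\bar\mu)+C\Err(\beta_0).
\]

\emph{Step 4: iteration.} Let $\mathcal L=2H+D$. Talagrand's inequality gives $2H\le\mathcal L\le3H$. By \eqref{eq:tr} and Step 3, for large $C_1$,
\[
\tfrac43\mathcal L(\bar\mu)\le3H(\bar\mu)+D(\bar\mu)\le\mathcal L(\mu)+C\Err(\beta_0)\le\tfrac{16}{15}\mathcal L(\mu)+Ce^{-\ell}/h .
\]
Thus $\mathcal L(\mu P_h^k)\le(4/5)^k\mathcal L(\mu)+Ce^{-\ell}/h$. The theorem follows, because $e^{-\ell}/h=C_1a\ell^3e^{-\ell}\le CC_1ae^{-\ell/2}$.
\end{proof}

\section{Lower Bounds}

\subsection{Arbitrary algorithms}
We now allow any randomized algorithm which knows $n,m,L,\sigma,\Gamma$, draws independent minibatches $W_1,W_2,\dots$, and may inspect the entire functions $\G(\cdot,W_i)$. It does not know $U$ or $\rho$.

\begin{theorem}\label{thm:lower}
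There is a universal $c>0$ with the following property. Let $L\ge m$, $\sigma^2\ge m$ and $2\sigma\le\Gamma\le2\sigma\sqrt n$. Suppose that an algorithm has total variation error at most $1/20$ on every problem satisfying Assumptions~\ref{ass:U} and~\ref{ass:G} and $U(0)-\min U\le n$. Then on some such problem the expected number of minibatches it draws is at least $c\,(\sigma^2/m+\Gamma/\sqrt m)$.
\end{theorem}

Together with Corollary~\ref{cor:cost}, this determines the complexity up to logarithmic factors whenever also $L\le\sigma^2$ and $Ln\le\Gamma^2$.

By rescaling we again take $m=1$. The hard problems are
\begin{equation}\label{eq:family}
U(x)=\tfrac12|x-\theta|^2,\qquad\G(x,w)=x-w,\qquad W\sim\Nor(\theta,\sigma^2P),
\end{equation}
where $P$ is an unknown orthogonal projection of rank $r$. The idea is that $N$ minibatches leave an excess variance of about $r\sigma^2/N$ in the range of $P$. To offset it, the algorithm must remove variance from that subspace. It knows only about $N$ directions there, and can remove at most one unit from each.

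\begin{proof}
Stop the algorithm when it exceeds twenty times its worst case expected number of draws. It then has error at most $1/10$, and we may assume that it draws a fixed number $N$ of minibatches. We show that $N\ge c(\sigma^2+\Gamma)$.

First take $P=e_1e_1^T$ and $\theta\in\{0,e_1\}$. The two targets are at total variation distance greater than $0.38$. By Pinsker's inequality the two laws of the data are at distance at most $\sqrt{N/(4\sigma^2)}$. Hence $N\ge\sigma^2/8$.

Put $r=\lfloor\Gamma^2/(8\sigma^2)\rfloor\le n/2$, and let $r_0$ be a large universal constant. If $r<r_0$, then $\Gamma\le C\sigma^2$ and we are done. Otherwise $\Gamma\le4\sigma\sqrt r\le2(\sigma^2+r)$, so we are also done if $N>r/2$. Assume from now on that $r\ge r_0$ and $N\le r/2$. We work in the first $2r$ coordinates, and let $X$ denote the projection of the output onto them. Choose $\theta\sim\Nor(0,I_{2r})$ and, independently, a uniformly random projection $P$ of rank $r$. By Chebyshev's inequality, $|\theta|^2/2\le n$ with probability at least $1-1/r$.

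\emph{Conditioning.} An orthogonal change of basis in $\R^N$ turns the data into their mean $\bar W$ and $N-1$ contrasts. Given $P$, the contrasts are independent $\Nor(0,\sigma^2P)$ vectors, independent of $(\theta,\bar W)$. Let $\mathcal F$ be generated by the contrasts, the two vectors $P\bar W$ and $(I-P)\bar W=(I-P)\theta$, and the internal randomness of the algorithm. Then $X$ is $\mathcal F$-measurable. Gaussian conditioning gives
\[
\theta=\hat\theta+sPG,\qquad s^2=\frac{\sigma^2}{N+\sigma^2}\in\Big[\frac{\sigma^2}{9N},1\Big],
\]
where $\hat\theta$ is $\mathcal F$-measurable and $G$ is a standard Gaussian independent of $(P,\mathcal F)$.

Let $E_1$ be the span of the contrasts and $P\bar W$, and let $E_0$ be the span of $(I-P)\theta$. Almost surely they have dimensions $N$ and $1$. Write $P_E$ for the projection onto a subspace $E$, and put
\[
P'=P-P_{E_1},\qquad P''=I-P-P_{E_0}.
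\]
These are complementary projections in $E=(E_0+E_1)^\perp$, of ranks $r-N$ and $r-1$. The joint law of $P$ and the vectors generating $\mathcal F$ is orthogonally invariant. So, given $\mathcal F$, the projection $P'$ is uniform among the projections of its rank in $E$.

\emph{The test statistic.} Let $A=|P(X-\theta)|^2$ and $B=|P''(X-\theta)|^2$. Both $P$ and $P''$ are determined by the problem $(\theta,P)$. By the accuracy of the algorithm, we can couple $(A,B)$ with a pair $(A^*,B^*)$ of independent $\chi^2_r$ and $\chi^2_{r-1}$ variables so that the pairs agree with probability at least $9/10-1/r$. For large $r_0$, the event
\[
\mathcal S=\big\{(A,B)=(A^*,B^*),\ r/2\le B\le2r\big\}
\]
has probability at least $3/4$.

Let $u\in E$ be the $\mathcal F$-measurable unit vector in the direction of $P_E(X-\hat\theta)$, chosen arbitrarily if this projection vanishes. Put $q=|P'u|^2/|P''u|^2$. It is distributed as the ratio of independent $\chi^2_{r-N}$ and $\chi^2_{r-1}$ variables. We have $B=|P''(X-\hat\theta)|^2$ and $|P'(X-\hat\theta)|^2=qB$. Hence
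\[
A\ge|P'(X-\hat\theta)-sP'G|^2=qB-2sG_1\sqrt{qB}+s^2|P'G|^2,
\]
where $G_1=\ip{P'u}{G}/|P'u|$ is a standard Gaussian independent of $(q,B)$. On $\mathcal S$ it follows that
\[
\frac{A^*}{B^*}\ge\Psi:=q-2sG_1\sqrt{\frac q{\max\{B,r/2\}}}+\frac{s^2|P'G|^2}{2r} .
\]

The ratio $A^*/B^*$ and each of the three terms of $\Psi$ have standard deviation at most $C/\sqrt r$. The difference of the means is
\[
\Delta=\E\Big[\Psi-\frac{A^*}{B^*}\Big]=\frac{r-N}{r-3}+\frac{s^2(r-N)}{2r}-\frac r{r-3}\ge\frac{s^2}4-\frac{2N}r .
\]
On the other hand, the Cauchy--Schwarz inequality gives
\[
\Delta\le\E\big[(\Psi-A^*/B^*)\mathbf 1_{\mathcal S^c}\big]\le\tfrac12\big(|\Delta|+C/\sqrt r\big),
\]
so $\Delta\le C/\sqrt r$. Combining the two bounds on $\Delta$ and using $\sigma\ge1$,
\[
\sigma^2r\le72N^2+CN\sqrt r\le72N^2+CN\sigma\sqrt r .
\]
Therefore $N\ge c\,\sigma\sqrt r\ge c\,\Gamma/4$.
\end{proof}

\subsection{Fixed linear integrators}
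Apply any of the schemes EM, BBK, SPV, SVV, BAOAB, OBABO and SES of \cite{LPW} to \eqref{eq:family}. Use deterministic stepsizes and frictions, and start from the origin or from a centred isotropic Gaussian. The output then has the form
\begin{equation}\label{eq:linear}
X=\sum_{i=1}^N\alpha_iW_i+\alpha_0G,
\end{equation}
where $G$ is an independent standard Gaussian and the $\alpha_i$ are deterministic scalars.

\begin{proposition}\label{prop:linear}
Let $m=1$, $n\ge2$ and $\varepsilon<1/100$, and let $P$ have rank $r=\lfloor n/2\rfloor$. If \eqref{eq:linear} has total variation error at most $\varepsilon$ for all $|\theta|\le1$, then $N\ge\sigma^2\sqrt r/(800\varepsilon)$.
\end{proposition}

\begin{proof}
By \cite[Theorem 1.1]{DMR}, the distance between $\Nor(0,\kappa I_r)$ and $\Nor(0,I_r)$ is at least $\frac1{100}\min\{1,\sqrt r|\kappa-1|\}$. Take $\theta=0$ and apply this on the range of $P$ and on an $r$-dimensional subspace of its kernel. The two variances differ by $\sigma^2\sum_{i\ge1}\alpha_i^2$, which is therefore at most $200\varepsilon/\sqrt r$.

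Now let $\theta$ be a unit vector. The median of $\ip{X}{\theta}$ is $\sum_{i\ge1}\alpha_i$, while the target gives mass less than $0.31$ to $\{\ip{x}{\theta}\le\frac12\}$. So $\sum_{i\ge1}\alpha_i\ge\frac12$, and $\sum_{i\ge1}\alpha_i^2\ge1/(4N)$.
\end{proof}

\section{Conclusion}
We have shown that, for strongly log-concave targets and light-tailed Lipschitz estimators, a biased choice between two minibatches removes the bias of a kinetic integrator to all orders in the stepsize. When $L\le\sigma^2$ and $\max\{2\sigma,\sqrt{Ln}\}\le\Gamma\le2\sigma\sqrt n$, its cost is optimal up to logarithmic factors among all algorithms which access the target through independent minibatches. We do not claim optimality for smaller noise, or for finite sums whose full gradient is affordable. The constants and logarithms have not been optimized, and the scheme has not been tested numerically. It remains open whether the same upper bound holds when each minibatch can be evaluated at only one point.

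\begin{thebibliography}{99}

\bibitem{BFR} J.~Bierkens, P.~Fearnhead and G.~Roberts, \emph{The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data}, Ann. Statist. \textbf{47} (2019).

\bibitem{BRM} N.~Bou-Rabee and M.~Marsden, \emph{Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration}, arXiv:2211.11003 (2022).

\bibitem{BRS} N.~Bou-Rabee and J.~M. Sanz-Serna, \emph{Randomized Hamiltonian Monte Carlo}, Ann. Appl. Probab. \textbf{27} (2017).

\bibitem{BVD} A.~Bouchard-C\^ot\'e, S.~J. Vollmer and A.~Doucet, \emph{The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method}, J. Amer. Statist. Assoc. \textbf{113} (2018).

\bibitem{CBL} N.~S. Chatterji, P.~L. Bartlett and P.~M. Long, \emph{Oracle lower bounds for stochastic gradient sampling algorithms}, Bernoulli \textbf{28} (2022).

\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin, \emph{High-accuracy log-concave sampling with stochastic queries}, arXiv:2602.14342 (2026).

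\bibitem{CFG} T.~Chen, E.~Fox and C.~Guestrin, \emph{Stochastic gradient Hamiltonian Monte Carlo}, ICML (2014).

\bibitem{DMR} L.~Devroye, A.~Mehrabian and T.~Reddad, \emph{The total variation distance between high-dimensional Gaussians with the same mean}, arXiv:1810.08693 (2018).

\bibitem{Ding} N.~Ding, Y.~Fang, R.~Babbush, C.~Chen, R.~D. Skeel and H.~Neven, \emph{Bayesian sampling using stochastic gradient thermostats}, NeurIPS (2014).

\bibitem{GLL} S.~Gopi, Y.~T. Lee and D.~Liu, \emph{Private convex optimization via exponential mechanism}, COLT (2022).

\bibitem{LPW} B.~Leimkuhler, D.~Paulin and P.~A. Whalley, \emph{Contraction rate estimates of stochastic gradient kinetic Langevin integrators}, arXiv:2306.08592 (2023).

\bibitem{LZ} S.~Livingstone and G.~Zanella, \emph{The Barker proposal: combining robustness and efficiency in gradient-based MCMC}, J. R. Stat. Soc. Ser. B \textbf{84} (2022).

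\bibitem{Lu} J.~Lu, \emph{A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics}, preprint (2026).

\bibitem{MW} C.~Matthews and J.~Weare, \emph{Langevin Markov chain Monte Carlo with stochastic gradients}, preprint (2018).

\bibitem{MSWW} S.~Mitra, V.~Srinivasan, X.~Wang and A.~Wibisono, \emph{Accelerated mixing time of randomized Hamiltonian Monte Carlo}, arXiv:2607.12902 (2026).

\bibitem{MoW} P.~Monmarch\'e and L.~Wang, \emph{On the entropic convergence for piecewise deterministic samplers: speedup and obstruction}, arXiv:2606.26086 (2026).

\bibitem{OAI} OpenAI, \emph{Subpolynomial query complexity for well-conditioned log-concave sampling}, preprint, \texttt{github.com/openai/math} (2026).

\bibitem{OV} F.~Otto and C.~Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. \textbf{173} (2000).

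\bibitem{OW} W.~Ou and X.~Wang, \emph{Tight sampling complexity with stochastic gradient oracles in fixed dimensions}, arXiv:2609.12590 (2026).

\bibitem{PW} D.~Paulin and P.~A. Whalley, \emph{Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities}, arXiv:2604.24632 (2026).

\bibitem{Vil} C.~Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.

\bibitem{WT} M.~Welling and Y.~W. Teh, \emph{Bayesian learning via stochastic gradient Langevin dynamics}, ICML (2011).

\end{thebibliography}

\appendix
\section{The Two-Minibatch Algorithm}

\begin{itemize}
\item Choose $\ell$ and $k$ as in the proof of Corollary~\ref{cor:cost}, and $h,h_*$ as in Theorem~\ref{thm:main}.
\item Sample $x\sim\Nor(x_0,L^{-1}I_n)$.
\item Repeat $k$ times:
\begin{itemize}
\item[(O)] Sample $v\sim\Nor(0,I_n)$.
\item[(G)] Sample $W_1,W_2,\zeta_1,\zeta_2$ and compute $g_1,g_2,s_1,s_2$ as in Section~\ref{sec:scheme}.
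\item[(S)] Set $g=g_1$ with probability $\frac12+\frac12\clip(h(s_1-s_2))$, and $g=g_2$ otherwise.
\item[(F)] Sample an exponential time $t$ with mean $h$ and set $(x,v)\to(x+tv-\frac{t^2}2g,\ v-tg)$.
\item[(R)] With probability $1-\sqrt m\,h$, return to (G).
\end{itemize}
\item Output $x$.
\end{itemize}

\end{document}
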